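# The Exact Order of the Balanced Generalization Gap via Localized Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In imbalanced learning, a model is trained on classes of very different sizes and judged by its balanced risk. Wang et al. bounded this risk through class-wise Lipschitz constants, assuming that the complexity of the hypothesis class decays like $n^{-1/2}$. Their bound charges the whole complexity to every class and is divided by the smallest class frequency. We show that the classes have to share the complexity, and we identify the possible shares. This gives a data-dependent bound that implies theirs and needs neither their decay assumption nor Lipschitz continuity. Under $n^{-1/2}$ decay, with $C$ classes and equal Lipschitz constants, the complexity term improves by a factor of order at least $\sqrt C$. We also prove matching lower bounds. For every bounded uniformly continuous loss, every vector of class sizes and every complexity decay rate, we determine the worst-case balanced generalization gap within a factor of 16. As an application, we obtain the exact order for the Vector-Scaling loss.

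## 1 Introduction

Many training sets are long-tailed, while the test criterion treats all classes equally. A common remedy is to give the loss class-dependent weights, margins or temperatures, and these choices are often justified by generalization bounds. Such a justification is only as reliable as the bound is tight.

Consider $C$ classes with sizes $N_1\ge\dots\ge N_C$, total size $N$ and frequencies $\pi_y=N_y/N$. Suppose the loss takes values in $[0,M]$ and is $\mu_y$-Lipschitz on class $y$. The main theorem of Wang et al. [1, Thm. 1] (see also [2]) states that, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy

$$
\mathcal R^L_{\rm bal}(f)\precsim\frac1{C\pi_C}\Big[\hat{\mathcal R}^L(f)+3M\sqrt{\tfrac{\log(2/\delta)}{2N}}+\hat{\mathfrak C}_{\mathcal S}(\mathcal F)\sum_y\mu_y\sqrt{\pi_y}\Big].\tag{1}
$$

Here $\hat{\mathcal R}^L$ is the training risk, and the Rademacher complexity $\hat{\mathfrak C}$ is assumed to be of order $n^{-1/2}$ on $n$ points.

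*What is the best bound that this information allows?* We answer this question up to universal constants. Let $\mathfrak c_n$ bound the complexity on $n$ points, and let $\omega_y$ be the modulus of continuity of the loss on class $y$. Write $N_A=\sum_{y\in A}N_y$. The worst-case balanced generalization gap is of order

$$
\Gamma=\max\Big\{\frac1C\sum_y\omega_y(b_y):\ b\ge0,\ \ \sum_{y\in A}N_yb_y^2\le N_A\,\mathfrak c_{N_A}^2\ \text{ for every nonempty set $A$ of classes}\Big\}.\tag{2}
$$

The number $b_y$ is the share of the complexity spent on class $y$. A class-by-class analysis keeps only the constraints with $|A|=1$. Tab. 1 compares the results.

**Table 1.** Complexity terms for $\mathfrak c_n=K/\sqrt n$, without constants. The third row restates the cited estimates with balanced weights.

| Reference | Hypothesis class | Complexity term |
|---|---|---|
| Wang et al. [1] | general | $\frac K{CN_C}\sum_y\mu_y\sqrt{N_y}$ |
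| Union bound [3] | general | $\frac KC\sum_y\mu_y/\sqrt{N_y}$ |
| Class-sensitive bounds [4], [6] | linear | $\frac KC\big(\sum_y\mu_y^2/N_y\big)^{1/2}$ |
| This paper (optimal) | general | $\frac1C\min_A\big\{M\lvert A^c\rvert+K\big(\sum_{y\in A}\mu_y^2/N_y\big)^{1/2}\big\}$ |

We make three contributions.

- **Localized complexity.** We prove a contraction inequality in which the classes share the complexity. It yields a bound that improves each of the three terms of (1) (Thm. 1).
- **Optimality.** The quantity $\Gamma$ is the exact order for each individual loss (Thm. 2). For Lipschitz losses, none of the three terms of our bound can be improved by more than a constant (Thm. 3).
- **Explicit rates.** We evaluate $\Gamma$ for all polynomial decay rates (Prop. 2) and for the Vector-Scaling loss (Prop. 3).

## 2 Related Work

### 2.1 Generalization in Imbalanced Learning

**Class-by-class bounds** estimate each class separately and add the results. Cao et al. [3] do this with a union bound. Wang et al. [1], [2] do it inside the Rademacher average, and they introduced the local Lipschitz constants on which we build.

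**Class-sensitive bounds** keep the class weights inside the Rademacher average. Cortes et al. [4] bound this average by a root sum of squares for linear predictors, and take an estimate of that form as an assumption for other hypothesis sets. The approach has been extended to deferral [5] and to class-wise disparity [6]. Consistency and margin bounds for the balanced loss appear in [7].

**Variance-based bounds** exploit the second moment of the weights. They hold up to logarithms for classes of finite pseudo-dimension [9], and for VC-type classes with two labels [8]. Lower bounds in terms of the minority sample size are known for binary nonparametric classification [10].

The root-sum-of-squares rate is therefore known for special hypothesis classes. What is new here, to our knowledge, is the characterization (2), which holds for arbitrary classes, decay rates and moduli and is matched from below.

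### 2.2 Weighted Rademacher Averages

We use Maurer's vector contraction inequality [11]. The idea of simulating a large weight by repeating a point comes from Pisier's proof, recorded by James [12], that equal-norm type 2 implies type 2. Tzafriri [13] showed that this implication fails for other exponents, which corresponds to the two regimes of Prop. 2. We also use Lipschitz approximation by infimal convolution [14], symmetrization with an offset [15], and the classical unseen-points argument for lower bounds [16].

## 3 Preliminary

Let $\mathcal Y=\{1,\dots,C\}$ with $C\ge2$, and let $\mathcal S=((x_i,y_i))_{i=1}^N$. We condition on the labels. Thus the sizes $N_y\ge1$ are fixed and the inputs $x_i\sim\mathcal D_{y_i}$ are independent. For $A\subseteq\mathcal Y$, let $\mathcal S_A$ be the sequence of inputs with labels in $A$.

The class $\mathcal F$ consists of score functions $f:\mathcal X\to\mathbb R^C$. It is pointwise bounded, and we take it countable to avoid measurability questions. Each $\mathcal D_y$ is concentrated on a set where $L(f(x),y)\in[0,M]$ for all $f\in\mathcal F$. Let $\mathcal R^L_y$ and $\hat{\mathcal R}^L_y$ be the expected and empirical risks on class $y$, and put

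$$
\mathcal R^L_{\rm bal}=\frac1C\sum_y\mathcal R^L_y,\qquad
\hat{\mathcal R}^L_{\rm bal}=\frac1C\sum_y\hat{\mathcal R}^L_y,\qquad
\hat{\mathcal R}^L=\sum_y\pi_y\hat{\mathcal R}^L_y .
$$

The complexity of a vector-valued class is left implicit in [1]. We use the standard version, for which Euclidean contraction holds [11]. For a sequence $T=(t_1,\dots,t_n)$ of inputs, with repetitions allowed, let

$$
\hat{\mathfrak C}_T(\mathcal F)=\frac1n\,\mathbb E\sup_{f\in\mathcal F}\sum_{j=1}^n\langle\boldsymbol\xi_j,f(t_j)\rangle,\qquad
\mathfrak C_n(\mathcal F)=\sup_{T\in\mathcal X^n}\hat{\mathfrak C}_T(\mathcal F),
$$

where the $\boldsymbol\xi_j$ are independent and uniform on $\{\pm1\}^C$. Scalar random signs are written $\xi_i$. Norms are Euclidean, $\precsim$ hides a constant factor, and $\ell_\delta=\log(2/\delta)$.

We study two questions.

- **(RQ1)** How much can one hypothesis class overfit all the classes at once?
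- **(RQ2)** Is the resulting bound attained?

Sec. 4 and Sec. 5 answer them in turn.

## 4 Generalization Analysis

Sec. 4.1 identifies where (1) is loose. Sec. 4.2 localizes the complexity and derives the new bound.

### 4.1 Class-by-Class Analysis

The proof of (1) has three limitations.

- **(L1)** It bounds the supremum of a sum over classes by the sum of the suprema. This lets each class use a different model.
- **(L2)** It replaces every importance weight $1/(C\pi_y)$ by the largest one. A single rare class then inflates the whole bound, although it contributes at most $M/C$ to the risk.
- **(L3)** It needs $\hat{\mathfrak C}_{\mathcal S_y}(\mathcal F)\precsim\hat{\mathfrak C}_{\mathcal S}(\mathcal F)/\sqrt{\pi_y}$. This is how the decay assumption [1, Asm. 4] is used.

### 4.2 Analysis via Localized Complexity

We first relax local Lipschitz continuity.

**Definition 1 (Local Moduli).** Continuous, nondecreasing, subadditive functions $\omega_y:[0,\infty)\to[0,\infty)$ with $\omega_y(0)=0$ are *local moduli* of $L$ if

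$$
|L(f(x),y)-L(f'(x),y)|\le\omega_y(\|f(x)-f'(x)\|)\quad\text{for all }f,f'\in\mathcal F,\ y\in\mathcal Y,\ x\in\mathcal S_y .
$$

The moduli may depend on $\mathcal S$. Local Lipschitz constants $\mu_y$ in the sense of [1] give $\omega_y(t)=\min\{M,\mu_yt\}$.

**Definition 2 (Complexity Region).** Let $\hat{\mathfrak C}^*_A$ be the largest value of $\hat{\mathfrak C}_T(\mathcal F)$ over sequences $T$ of $N_A$ points taken from $\mathcal S_A$ with repetition. The region $\hat{\mathcal B}$ consists of all $b\in[0,\infty)^C$ such that, for every nonempty $A\subseteq\mathcal Y$,

$$
\sum_{y\in A}N_yb_y\le N_A\,\hat{\mathfrak C}_{\mathcal S_A}(\mathcal F),\qquad
\sum_{y\in A}N_yb_y^2\le N_A\,(\hat{\mathfrak C}^*_A)^2 .\tag{3}
$$

We put $\hat\Gamma=\max_{b\in\hat{\mathcal B}}\frac1C\sum_y\omega_y(b_y)$.

The next lemma resolves (L1) and (L3). However a model is chosen to fit random signs, its class-wise correlations with those signs lie in a multiple of $\hat{\mathcal B}$. The proof is in Appendix A.2.

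**Lemma 1 (Complexity Sharing).** *Let $\xi\mapsto f_\xi$ be any map from $\{\pm1\}^N$ to $\mathcal F$, and let $\psi_1,\dots,\psi_N:\mathbb R^C\to\mathbb R$ be 1-Lipschitz. Put*

$$
s_y=\frac1{N_y}\sum_{i:\,y_i=y}\big|\mathbb E_\xi[\xi_i\,\psi_i(f_\xi(x_i))]\big| .
$$

*Then $s/3\in\hat{\mathcal B}$.*

Approximating the loss by Lipschitz functions at class-dependent scales gives a contraction inequality, proved in Appendix A.3.

**Lemma 2 (Shared Contraction).** *For every $q\in[0,\infty)^C$,*

$$
W(q):=\mathbb E_\xi\sup_{f\in\mathcal F}\sum_{i=1}^N\frac{q_{y_i}}{N_{y_i}}\,\xi_i\,L(f(x_i),y_i)\ \le\ 4\max_{b\in\hat{\mathcal B}}\sum_yq_y\,\omega_y(b_y).
$$

For $q=\pi$, the Cauchy–Schwarz inequality gives $W(\pi)\le4\hat{\mathfrak C}^*_{\mathcal Y}(\sum_y\mu_y^2\pi_y)^{1/2}$. So the $\ell_1$ norm of $(\mu_y\sqrt{\pi_y})_y$ in [1, Lem. 3] becomes an $\ell_2$ norm.

To resolve (L2), we replace multiplication by $1/(C\pi_C)$ with the function

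$$
\Lambda(r)=\max\Big\{\frac1C\sum_yv_y:\ v\in[0,M]^C,\ \sum_y\pi_yv_y\le r\Big\},
$$

which spends the budget $r$ on the rarest classes first. Also let $N_H=C^2/\sum_yN_y^{-1}$. The following theorem is proved in Appendix A.4.

**Theorem 1 (Shared-Complexity Bound for Imbalanced Learning).** *For any $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$, for all $f\in\mathcal F$:*

$$
\mathcal R^L_{\rm bal}(f)\le\hat{\mathcal R}^L_{\rm bal}(f)+8\,\hat\Gamma+3M\sqrt{\ell_\delta/(2N_H)},\tag{4}
$$

$$
\mathcal R^L_{\rm bal}(f)\le3\,\Lambda\big(\hat{\mathcal R}^L(f)\big)+42\,\Lambda\big(M\ell_\delta/N\big)+40\,\hat\Gamma .\tag{5}
$$

*Moreover, $\mathbb E\sup_f[\mathcal R^L_{\rm bal}(f)-\hat{\mathcal R}^L_{\rm bal}(f)]\le8\,\mathbb E\hat\Gamma$.*

Up to constants, this theorem is never worse than (1), as Appendix A.5 verifies.

**Proposition 1.** *If $L$ has local Lipschitz constants $\mu_y$, then*

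$$
\hat\Gamma\le\frac1C\min\Big\{\sum_y\mu_y\hat{\mathfrak C}_{\mathcal S_y}(\mathcal F),\ \ \hat{\mathfrak C}_{\mathcal S}(\mathcal F)\max_y\frac{\mu_y}{\pi_y},\ \ \hat{\mathfrak C}^*_{\mathcal Y}\Big(\sum_y\frac{\mu_y^2}{\pi_y}\Big)^{1/2}\Big\}.
$$

*Under the assumption in (L3), inequality (5) implies (1).*

The first entry of the minimum is the complexity term of the union bound [3].

## 5 Optimality Analysis

Sec. 5.1 states the lower bounds, Sec. 5.2 evaluates the rate, and Sec. 5.3 treats the Vector-Scaling loss.

### 5.1 Matching Lower Bounds

**Definition 3 (Complexity Profile).** A *profile* is a nonnegative sequence $(\mathfrak c_n)_{n\ge1}$ such that $\mathfrak c_n$ is nonincreasing and $n\mathfrak c_n^2$ is nondecreasing. We denote the feasible set of (2) by $\mathcal B$.

These two monotonicity conditions cost no generality (Appendix B.1).

**Lemma 3.** *If $\mathfrak C_1(\mathcal F)<\infty$, some profile satisfies $\mathfrak C_n(\mathcal F)\le\mathfrak c_n\le2\,\mathfrak C_n(\mathcal F)$ for all $n$.*

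Fix the class sizes, a profile, and nonempty convex score domains $U_y\subseteq\mathbb R^C$. An *instance* consists of an input space, a class $\mathcal F$ and distributions $\mathcal D=(\mathcal D_y)_y$ with two properties:

- $\mathfrak C_n(\mathcal F)\le\mathfrak c_n$ for all $n$;
- each $\mathcal D_y$ is concentrated on a set that every $f\in\mathcal F$ maps into $U_y$.

Every instance has $\hat{\mathcal B}\subseteq\mathcal B$. A learner knows $\mathcal F$ and $L$, and may be randomized.

**Theorem 2 (Exact Order for Every Loss).** *Let each $L(\cdot,y):U_y\to[0,M]$ be uniformly continuous. Define $\Gamma$ by (2) with*

$$
\omega_y(t)=\sup\{L(u,y)-L(u',y):\ u,u'\in U_y,\ \|u-u'\|\le t\}.
$$

*Then, with suprema over instances and the infimum over learners with values in $\mathcal F$,*

$$
\tfrac12\Gamma\le\sup_{\mathcal F,\mathcal D}\ \mathbb E\sup_{f\in\mathcal F}\big[\mathcal R^L_{\rm bal}(f)-\hat{\mathcal R}^L_{\rm bal}(f)\big]\le8\Gamma,\tag{6}
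$$

$$
\tfrac14\Gamma\le\sup_{\mathcal F}\inf_{\hat f}\sup_{\mathcal D}\Big[\mathbb E\,\mathcal R^L_{\rm bal}(\hat f)-\inf_{f\in\mathcal F}\mathcal R^L_{\rm bal}(f)\Big]\le8\Gamma .\tag{7}
$$

The proof is in Appendix B.3. The next theorem, proved in Appendix B.4, returns to the Lipschitz setting of [1]. It shows that all three terms of (5) are necessary, and it covers learners that leave $\mathcal F$.

**Theorem 3 (Optimality for Lipschitz Losses).** *Let $U_y=\mathbb R^C$ and $\mu_y>0$, and define $\Gamma$ with $\omega_y(t)=\min\{M,\mu_yt\}$.*

*(a) Let $L(u,y)=\min\{M,\mu_y(-u_y)_+\}$ and $\delta\le1/8$. Let $G$ be a nondecreasing function such that, in every instance, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy $\mathcal R^L_{\rm bal}(f)\le G(\hat{\mathcal R}^L(f))$. Then*

$$
G(r)\ge\tfrac15\big[\Lambda(r)+\Lambda(M\ell_\delta/N)+\Gamma\big]\qquad\text{for all }r\in[0,M].
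$$

*(b) Let $\mu_{(1)}\ge\mu_{(2)}$ be the two largest of the $\mu_y$. There are a loss with values in $[0,M]$, $\mu_y$-Lipschitz on class $y$, and a class $\mathcal F$ with the following property. Every learner, even one that outputs an arbitrary score function, has expected excess balanced risk at least $\frac{\mu_{(2)}}{9\mu_{(1)}}\Gamma$ on some instance with class $\mathcal F$.*

### 5.2 Explicit Rates

The following evaluations are proved in Appendix B.5.

**Proposition 2.** *Let $\omega_y(t)=\min\{M,\mu_yt\}$ with $\mu_y>0$.*

*(a) For any profile, $\Gamma\le2\,\mathfrak c_{\lfloor N_{\rm eff}\rfloor}\cdot\frac1C\sum_y\mu_y$, where $N_{\rm eff}=(\sum_y\mu_y)^2/\sum_y(\mu_y^2/N_y)$.*

*(b) If $\mathfrak c_n=K/\sqrt n$, then $\frac12\Gamma'\le\Gamma\le\Gamma'$, where*

$$
\Gamma'=\frac1C\min_{A\subseteq\mathcal Y}\Big\{M|A^c|+K\Big(\sum_{y\in A}\frac{\mu_y^2}{N_y}\Big)^{1/2}\Big\}.
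$$

*(c) Let $\mathfrak c_n=Kn^{-a}$ with $0\le a<\frac12$, and suppose $\mu_y\mathfrak c_{N_y}\le M$ for all $y$. List the classes by nonincreasing $\mu_y/N_y$. Let $P_y$ be the total size of class $y$ and the classes before it. Then*

$$
\sqrt{1-2a}\cdot\frac1C\sum_y\mu_y\mathfrak c_{P_y}\le\Gamma\le\frac1C\sum_y\mu_y\mathfrak c_{P_y}.
$$

**Remark 1.** Take $\mathfrak c_n=K/\sqrt n$ and equal $\mu_y$, and put $\hat{\mathfrak C}_{\mathcal S}(\mathcal F)=K/\sqrt N$ in (1). By (b) with $A=\mathcal Y$, the complexity term of (1) exceeds $\Gamma$ by a factor of at least

$$
\frac1{\sqrt C}\sum_y\sqrt{N_y/N_C}\ \ge\ \sqrt C .
$$

If half of the classes have size $\rho N_C$, this factor is at least $\frac12\sqrt{C\rho}$.

**Remark 2.** The number $N_{\rm eff}$ is Kish's effective sample size [17] for the weights $\mu_y/N_y$. It always gives a valid bound, but not always the right one. Take $K=M=\mu_y=1$ and $a=1/3$. Let $\sqrt C$ classes have size $n_0$ and the others size $Cn_0$. By (c), $\Gamma$ has order $C^{-2/3}n_0^{-1/3}$. Both (a) and the union bound give at least order $C^{-1/2}n_0^{-1/3}$.

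### 5.3 Application to the VS Loss

The Vector-Scaling (VS) loss [18] is $L_{\rm VS}(u,y)=-\alpha_y\log p_y(u)$, where $p(u)=\mathrm{softmax}(\boldsymbol\beta\odot u+\boldsymbol\Delta)$ and $\alpha_y,\beta_y>0$. Fix $\eta_y\in(0,1)$ and let $U_y=\{u:p_y(u)\ge1-\eta_y\}$. This set is convex because the loss is convex. Put

$$
\bar\beta_y=\big(\beta_y^2+\max_{k\ne y}\beta_k^2\big)^{1/2},\qquad
\bar\omega_y(t)=\alpha_y\min\Big\{\log\frac1{1-\eta_y},\ \eta_y\bar\beta_y\,t\Big\}.
$$

**Proposition 3 (Exact Order for the VS Loss).** *The modulus of $L_{\rm VS}(\cdot,y)$ on $U_y$ satisfies $\frac12\bar\omega_y\le\omega_y\le\bar\omega_y$. If $\mathfrak c_n=K/\sqrt n$ and $N_y\ge K^2\bar\beta_y^2$ for all $y$, the worst-case gap in (6) lies between $\frac14$ and $8$ times*

$$
\frac KC\Big(\sum_y\frac{\alpha_y^2\,\bar\beta_y^2\,\eta_y^2}{N_y}\Big)^{1/2}.
$$

The proof is in Appendix B.6. The levels $\eta_y$ apply to the whole of $\mathcal F$. We make no claim about levels read off a single trained model, as in [1, Prop. 5].

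These results give three insights.

**(In1) Which sample size matters?** With equal constants and $n^{-1/2}$ decay, the gap is at most of order $N_H^{-1/2}$. The number $N_H$ is $C$ times the harmonic mean of the class sizes. It can be large even when every class is small.

**(In2) Do rare classes help each other?** They do, because they compete for the same complexity. In Prop. 2(c) with equal constants, each class contributes to the gap as if it also had the samples of all rarer classes.

**(In3) What does logit adjustment cost?** The multiplicative terms enter through $\bar\beta_y\le\sqrt2\|\boldsymbol\beta\|_\infty$, where [1] has $\|\boldsymbol\beta\|_2$. For $\boldsymbol\beta=\mathbf 1$, this saves a further factor $\sqrt{C/2}$. The additive terms affect the order of the gap only through the levels $\eta_y$.

## 6 Conclusion and Future Work

We localized the complexity of the hypothesis class and showed how it can be divided among the classes. This gives a bound that implies the main theorem of [1] and is optimal, up to universal constants, for all class sizes and complexity profiles.

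Optimality here is in the worst case over hypothesis classes with a given profile, so a particular class may generalize better. The constants have not been optimized. For smooth losses, a small training risk can give faster rates [19], and their exact form under imbalance is left open.

## Appendix A: Proofs of Generalization Analysis

### A.1 Published Tools

Besides symmetrization and McDiarmid's inequality, we use four facts.

**(F1)** [11, Cor. 4]. For $T=(t_1,\dots,t_n)$ and 1-Lipschitz $\psi_j:\mathbb R^C\to\mathbb R$,

$$
\mathbb E\sup_f\sum_j\xi_j\psi_j(f(t_j))\le\sqrt2\,n\,\hat{\mathfrak C}_T(\mathcal F).
$$

**(F2)** [20]. A sum $Z$ of $k$ independent signs satisfies $\mathbb E|Z|\ge\sqrt{k/2}$.

**(F3)** [21, Thm. 3], rescaled to $\{\pm1\}^N$. Let $\phi:\mathbb R^N\to\mathbb R$ be convex, and put $Q\phi(\xi)=\inf_z\{\phi(z)+\|\xi-z\|^2/16\}$. Then $\mathbb Ee^{Q\phi(\xi)}\,\mathbb Ee^{-\phi(\xi)}\le1$.

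**(F4)** [22, Sec. 3.3 and Thm. 6.12]. Let $x_1,\dots,x_N$ be independent, and let $\mathcal H$ be a countable set of tuples $h=(h_1,\dots,h_N)$ of $[0,1]$-valued functions. Then

$$
H=\mathbb E_\xi\sup_{h\in\mathcal H}\sum_i\xi_ih_i(x_i)
$$

is self-bounding, and so $\log\mathbb Ee^{\lambda H}\le(e^\lambda-1)\,\mathbb EH$ for all real $\lambda$.

### A.2 Proof of the Complexity Sharing Lemma (Lem. 1)

Put $a_i=\mathbb E[\xi_i\psi_i(f_\xi(x_i))]$. Replacing $\psi_i$ by $-\psi_i$ where needed, we may assume $a_i\ge0$.

Let $k_1,\dots,k_N$ be nonnegative integers with sum $n\ge1$, and let $T$ contain $k_i$ copies of $x_i$. Let $Z_i$ be the sum of the $k_i$ signs attached to these copies. The $Z_i$ are independent and symmetric. Hence $(Z_i)_i$ has the law of $(\xi_i|Z_i|)_i$, with $\xi$ independent of $Z$. Using (F1), then the choice $f=f_\xi$, and then (F2), we get

$$
\sqrt2\,n\,\hat{\mathfrak C}_T(\mathcal F)\ge\mathbb E\sup_f\sum_i\xi_i|Z_i|\,\psi_i(f(x_i))\ge\sum_ia_i\,\mathbb E|Z_i|\ge\sum_ia_i\sqrt{k_i/2}.
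$$

Thus

$$
\sum_ia_i\sqrt{k_i}\le2n\,\hat{\mathfrak C}_T(\mathcal F).\tag{8}
$$

Fix a nonempty $A$ and let $I=\{i:y_i\in A\}$. Taking $k$ to be the indicator of $I$ gives $\sum_{y\in A}N_ys_y\le2N_A\hat{\mathfrak C}_{\mathcal S_A}(\mathcal F)$.

Now let $c>2\hat{\mathfrak C}^*_A$, and suppose that $\sum_{i\in I}a_i^2>2N_Ac^2$. Since $|I|=N_A$, we have $\sum_{i\in I}\lfloor a_i^2/c^2\rfloor>N_A$. So there are integers $0\le k_i\le a_i^2/c^2$, supported on $I$, with sum $N_A$. They satisfy

$$
\sum_ia_i\sqrt{k_i}\ge c\sum_ik_i>2N_A\hat{\mathfrak C}^*_A,
$$

which contradicts (8). Letting $c\downarrow2\hat{\mathfrak C}^*_A$ and applying Jensen's inequality within each class gives

$$
\sum_{y\in A}N_ys_y^2\le\sum_{i\in I}a_i^2\le8N_A(\hat{\mathfrak C}^*_A)^2 .
$$

Hence $s/3$ satisfies both constraints in (3). ∎

### A.3 Proof of the Shared Contraction Lemma (Lem. 2)

Fix a map $\xi\mapsto f_\xi$ and put $g_y=N_y^{-1}\sum_{i:y_i=y}\mathbb E[\xi_iL(f_\xi(x_i),y)]$. The quantity $W(q)$ is the supremum of $\sum_yq_yg_y$ over such maps. It therefore suffices to find $b\in\hat{\mathcal B}$ with $g_y\le4\omega_y(b_y)$ for all $y$.

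We use twice that $\mathbb E[\xi_iR]\le w/2$ whenever $R$ takes values in an interval of length $w$. Let $V_i$ be the finite set $\{f_\xi(x_i):\xi\in\{\pm1\}^N\}$, and let $D$ be the largest diameter of these sets. Then $g_y\le\omega_y(D)/2$.

If $g_y\le0$, set $b_y=0$, and set $\psi_i=0$ for the points of class $y$. Otherwise, continuity gives $b_y>0$ with $w_y:=\omega_y(b_y)=g_y/4$. For the points of such a class, define the 1-Lipschitz functions

$$
\psi_i(u)=\min_{v\in V_i}\Big\{\frac{b_y}{w_y}L(v,y)+\|u-v\|\Big\}.
$$

Monotonicity and subadditivity give $\omega_y(t)\le w_y(1+t/b_y)$. So $L(u,y)\le L(v,y)+w_y+\frac{w_y}{b_y}\|u-v\|$ for $u,v\in V_i$. Minimizing over $v$, and separately taking $v=u$ in the definition of $\psi_i$, we obtain

$$
0\le L(u,y)-\frac{w_y}{b_y}\psi_i(u)\le w_y\qquad(u\in V_i).
$$

Let $s$ be the vector of Lem. 1 for these $\psi_i$. Then

$$
4w_y=g_y\le\frac{w_y}{b_y}s_y+\frac{w_y}2,
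$$

so $b_y\le s_y/3$. This also holds when $b_y=0$. Since $s/3\in\hat{\mathcal B}$, and (3) is preserved when nonnegative coordinates decrease, $b\in\hat{\mathcal B}$. ∎

### A.4 Proof of the Shared-Complexity Bound (Thm. 1)

**Lemma 4.** *In the setting of (F4), with probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*

$$
\sum_i\mathbb Eh_i(x_i)\le3\sum_ih_i(x_i)+10H+42\ell_\delta .
$$

*Proof.* For a bounded set $V\subset\mathbb R^N$, let $\phi(z)=\sup_{v\in V}\langle z,v\rangle$. Then $Q\phi(\xi)\ge\sup_v\{\langle\xi,v\rangle-4\|v\|^2\}$. By (F3) and Jensen's inequality,

$$
\mathbb E\exp\sup_{v\in V}\{\langle\xi,v\rangle-4\|v\|^2\}\le\exp\mathbb E\sup_{v\in V}\langle\xi,v\rangle .\tag{9}
$$

Let $Z=\sup_h\sum_i[\mathbb Eh_i(x_i)-3h_i(x_i)]$. Write $h_i$ and $h_i'$ for the values at $x_i$ and at an independent copy $x_i'$. Note that $h_i'-3h_i=2(h_i'-h_i)-(h_i'+h_i)$. Jensen's inequality, random exchanges of $x_i$ and $x_i'$, and the Cauchy–Schwarz inequality give

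$$
\mathbb Ee^{Z/32}\le\mathbb E\exp\Big(\frac1{32}\sup_h\sum_i\big[(2\xi_i-1)h_i'+(-2\xi_i-1)h_i\big]\Big)\le\mathbb E\exp\sup_h\sum_i\Big(\frac{\xi_ih_i}8-\frac{h_i}{16}\Big).
$$

With $v_i=h_i/8$, we have $4v_i^2\le h_i/16$. So (9) and (F4) yield $\mathbb Ee^{Z/32}\le\mathbb Ee^{H/8}\le e^{5\mathbb EH/32}$. Fact (F4) also gives $\mathbb Ee^{-H}\le e^{-\mathbb EH/2}$.

By Markov's inequality, each of $Z\le5\mathbb EH+32\ell_\delta$ and $\mathbb EH\le2H+2\ell_\delta$ fails with probability at most $\delta/2$. Combining them proves the lemma. ∎

*Proof of (4) and of the bound in expectation.* Let $\Psi=\sup_f[\mathcal R^L_{\rm bal}(f)-\hat{\mathcal R}^L_{\rm bal}(f)]$ and $W=W(1/C,\dots,1/C)$. Symmetrization gives $\mathbb E\Psi\le2\mathbb EW$, and Lem. 2 gives $W\le4\hat\Gamma$. This proves the bound in expectation.

Changing one input of class $y$ changes each of $\Psi$ and $W$ by at most $M/(CN_y)$. The squares of these numbers, summed over the sample, equal $M^2/N_H$. Put $t=M\sqrt{\ell_\delta/(2N_H)}$. By McDiarmid's inequality, each of $\Psi\le\mathbb E\Psi+t$ and $\mathbb EW\le W+t$ fails with probability at most $\delta/2$. When both hold, $\Psi\le8\hat\Gamma+3t$.

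*Proof of (5).* By linear programming duality, some $\lambda\ge0$, not depending on the inputs, satisfies

$$
\Lambda(M\ell_\delta/N)=\lambda M\ell_\delta/N+M\sum_y(1/C-\lambda\pi_y)_+ .
$$

If $\lambda=0$, this equals $M$ and (5) is trivial. Otherwise, put $q_y=\min\{1/C,\lambda\pi_y\}$ and apply Lem. 4 to

$$
h_i(x)=\frac{q_{y_i}}{\lambda M\pi_{y_i}}L(f(x),y_i)\in[0,1],\qquad f\in\mathcal F.
$$

After multiplication by $\lambda M/N$, its conclusion reads

$$
\sum_yq_y\mathcal R^L_y(f)\le3\sum_yq_y\hat{\mathcal R}^L_y(f)+10W(q)+42\lambda M\ell_\delta/N .
$$

Since $q_y\le1/C$, we have $W(q)\le4\hat\Gamma$ and $\sum_yq_y\hat{\mathcal R}^L_y(f)\le\hat{\mathcal R}^L_{\rm bal}(f)\le\Lambda(\hat{\mathcal R}^L(f))$. Finally,

$$
\mathcal R^L_{\rm bal}(f)\le\sum_yq_y\mathcal R^L_y(f)+M\sum_y(1/C-\lambda\pi_y)_+ .
$$

Together these inequalities give (5). ∎

### A.5 Proof of Prop. 1

We have $\omega_y(b_y)\le\mu_yb_y$. The first entry of the minimum follows from the linear constraints in (3) for singletons. The second follows from the linear constraint for $A=\mathcal Y$. The third follows from the quadratic constraint for $A=\mathcal Y$ and the Cauchy–Schwarz inequality.

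Under (L3), the first entry gives

$$
\hat\Gamma\precsim\frac{\hat{\mathfrak C}_{\mathcal S}(\mathcal F)}C\sum_y\frac{\mu_y}{\sqrt{\pi_y}}\le\frac{\hat{\mathfrak C}_{\mathcal S}(\mathcal F)}{C\pi_C}\sum_y\mu_y\sqrt{\pi_y}.
$$

Also $\Lambda(r)\le\min\{M,r\}/(C\pi_C)$, because $C\pi_C\le1$. Since $\min\{1,\ell_\delta/N\}\le\sqrt{\ell_\delta/N}$, each term of (5) is at most a constant times the corresponding term of (1). ∎

## Appendix B: Proofs of Optimality Analysis

### B.1 Proof of Lem. 3

Write $\mathfrak C_n=\mathfrak C_n(\mathcal F)$. An average of $n+1$ terms is the mean of its leave-one-out averages, so $\mathfrak C_{n+1}\le\mathfrak C_n$. By Jensen's inequality, appending a point cannot decrease the unnormalized complexity, so $n\mathfrak C_n$ is nondecreasing.

For $m\le n$, repeat each of $m$ points $k=\lfloor n/m\rfloor\ge n/(2m)$ times. Every coordinate of every score is then multiplied by an independent sum of $k$ signs. Write each sum as a random sign times its absolute value, and apply Jensen's inequality to the absolute values. By (F2),

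$$
n\mathfrak C_n\ge km\,\mathfrak C_{km}\ge\sqrt{k/2}\;m\,\mathfrak C_m\ge\tfrac12\sqrt{nm}\;\mathfrak C_m .
$$

So $\mathfrak c_n=\max_{m\le n}\sqrt{m/n}\,\mathfrak C_m$ lies between $\mathfrak C_n$ and $2\mathfrak C_n$, and $n\mathfrak c_n^2$ is nondecreasing. Moreover, $\mathfrak c_{n+1}=\max\{\sqrt{n/(n+1)}\,\mathfrak c_n,\ \mathfrak C_{n+1}\}\le\mathfrak c_n$. ∎

### B.2 A Class That Realizes Given Shares

**Lemma 5.** *For $b\in\mathcal B$ and $n\ge1$, there is a set $A\subseteq\mathcal Y$ such that $\sum_{y\in A}N_yb_y^2\le n\mathfrak c_n^2$ and $b_y\le\mathfrak c_n$ for $y\notin A$.*

*Proof.* List the classes by nonincreasing $b_y$. Let $A$ be the longest initial segment with $N_A\le n$, possibly empty. The first claim holds because $m\mathfrak c_m^2$ is nondecreasing in $m$. If $A\ne\mathcal Y$, let $y$ be the next class and put $A'=A\cup\{y\}$. Then $N_{A'}>n$, and $b_y$ is the smallest coordinate on $A'$. The constraint for $A'$ gives $b_y\le\mathfrak c_{N_{A'}}\le\mathfrak c_n$. The remaining coordinates are no larger. ∎

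Fix $b\in\mathcal B$ and vectors $u_y^0,u_y^1\in\mathbb R^C$ with $\|u^1_y-u^0_y\|\le b_y$. Call $(y,j)$ a *cell*, for $y\in\mathcal Y$ and $1\le j\le3N_y$. Let $\mathcal X$ consist of the triples $(y,j,\sigma)$, where $(y,j)$ is a cell and $\sigma=\pm1$. For each assignment $\theta$ of signs to the cells, define

$$
f_\theta(y,j,\sigma)=\begin{cases}u_y^0,&\sigma=\theta_{yj},\\ u_y^1,&\sigma\ne\theta_{yj}.\end{cases}
$$

Let $\mathcal F_b$ be the set of all $f_\theta$. Let $\mathcal D_y^\theta$ be uniform on $\{(y,j,\theta_{yj}):j\le3N_y\}$.

**Lemma 6.** *$\mathfrak C_n(\mathcal F_b)\le\mathfrak c_n$ for all $n$.*

*Proof.* Put $d_y=(u_y^1-u_y^0)/2$, so that $f_\theta(y,j,\sigma)=(u_y^0+u_y^1)/2-\sigma\theta_{yj}d_y$. Consider a sequence $T$ of $n$ points. Suppose $k_{yj}$ of them lie in cell $(y,j)$, and they occupy $m_y$ cells of class $y$. The midpoints contribute zero in expectation, and the supremum over $\theta$ splits over the cells. Hence

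$$
n\,\hat{\mathfrak C}_T(\mathcal F_b)=\sum_{y,j}\mathbb E\Big|\sum_{i\text{ in cell }(y,j)}\sigma_i\langle\boldsymbol\xi_i,d_y\rangle\Big|\le\frac12\sum_{y,j}b_y\sqrt{k_{yj}}\le\frac12\Big(n\sum_ym_yb_y^2\Big)^{1/2}.
$$

Take $A$ from Lem. 5. Since $m_y\le3N_y$ and $\sum_ym_y\le n$, we have $\sum_ym_yb_y^2\le3n\mathfrak c_n^2+n\mathfrak c_n^2$. The claim follows. ∎

### B.3 Proof of Thm. 2

*Upper bounds.* Each $\omega_y$ is nondecreasing. It is subadditive because segments in the convex set $U_y$ can be subdivided. Uniform continuity gives $\omega_y(t)\to0$ as $t\to0$, so subadditivity makes $\omega_y$ continuous. Thus the $\omega_y$ are local moduli in every instance, and $\hat\Gamma\le\Gamma$. Thm. 1 now gives the upper bound in (6).

Let $\hat f$ minimize $\hat{\mathcal R}^L_{\rm bal}$ up to $\varepsilon$. For every fixed $f\in\mathcal F$,

$$
\mathbb E\,\mathcal R^L_{\rm bal}(\hat f)\le\mathbb E\,\hat{\mathcal R}^L_{\rm bal}(\hat f)+8\Gamma\le\mathcal R^L_{\rm bal}(f)+\varepsilon+8\Gamma .
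$$

This gives the upper bound in (7).

*Lower bounds.* Let $b$ attain the maximum in (2). Choose $u_y^0,u_y^1\in U_y$ at distance at most $b_y$ with

$$
\epsilon_y:=L(u_y^1,y)-L(u_y^0,y)\ge\tfrac34\omega_y(b_y).
$$

By Lem. 6, $(\mathcal F_b,\mathcal D^\theta)$ is an instance for every $\theta$. Every sample leaves at least two thirds of the cells of each class unvisited.

Let $\theta'$ agree with $\theta$ exactly on the visited cells. Then $\hat{\mathcal R}^L_y(f_{\theta'})=L(u_y^0,y)$ and $\mathcal R^L_y(f_{\theta'})\ge L(u_y^0,y)+\frac23\epsilon_y$. Averaging over $y$ proves the lower bound in (6).

For (7), draw $\theta$ uniformly. Given the sample and the learner's randomness, the signs of the unvisited cells are still uniform. So the learner's output $f_{\hat\theta}$ is wrong on each such cell with probability $1/2$. A wrong cell of class $y$ adds $\epsilon_y/(3CN_y)$ to the excess risk over $f_\theta$, and a correct cell adds nothing. The expected excess risk is therefore at least $\frac1{3C}\sum_y\epsilon_y\ge\Gamma/4$. Some $\theta$ attains at least this average. ∎

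### B.4 Proof of Thm. 3

Let $b$ attain the maximum in (2), and let $\mathbf e_y$ denote the standard basis vectors.

**(a)** First let $\mathcal X=\mathbb R^C$, and let $\mathcal F$ contain only the identity map. This class has complexity zero.

Let $v$ attain $\Lambda(r)$, and let $\mathcal D_y$ be a point mass with loss $v_y$. The training risk is at most $r$ and the balanced risk is $\Lambda(r)$. So $G(r)\ge\Lambda(r)$.

Next let $v$ attain $\Lambda(M\ell_\delta/N)$. Let $\mathcal D_y$ give loss $M$ with probability $p_y=v_y/(2M)\le\frac12$, and loss $0$ otherwise. Then $\sum_yN_yp_y\le\ell_\delta/2$. Since $1-p\ge4^{-p}$ on $[0,\frac12]$, the training risk is zero with probability at least

$$
2^{-\ell_\delta}=(\delta/2)^{\log2}>(\delta/2)^{3/4}\ge\delta .
$$

So $G(0)\ge\frac12\Lambda(M\ell_\delta/N)$.

Finally, use $\mathcal F_b$ with $u_y^0=0$ and $u_y^1=-b_y\mathbf e_y$. For every sample, the model $f_{\theta'}$ from Appendix B.3 has training risk zero and balanced risk at least $\Gamma/2$. So $G(0)\ge\Gamma/2$.

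Since $G(r)\ge G(0)$, these three bounds give $5G(r)\ge\Lambda(r)+\Lambda(M\ell_\delta/N)+\Gamma$.

**(b)** Put $\mu_y'=\min\{\mu_y,\mu_{(2)}\}$ and $\epsilon_y=\min\{M,\mu_y'b_y\}$. Then $\epsilon_y\ge\frac{\mu_{(2)}}{\mu_{(1)}}\omega_y(b_y)$. Relabel the classes so that $\mu_1\ge\dots\ge\mu_C$. Consider three families, each consisting of disjoint (target, decoy) pairs:

$$
\{(2,1),(4,3),\dots\},\qquad\{(3,2),(5,4),\dots\},\qquad\{(1,2)\}.
$$

Each class is a target in exactly one family, and every pair $(y,y')$ satisfies $\mu_y'\le\min\{\mu_y,\mu_{y'}\}$. Fix a family whose targets carry at least one third of $\sum_y\epsilon_y$.

For each of its pairs $(y,y')$, let $\psi_y(u)$ be $\mu_y'u_y$ clipped to $[-\epsilon_y/2,\epsilon_y/2]$, and put

$$
L(u,y)=\epsilon_y/2-\psi_y(u),\qquad L(u,y')=\epsilon_y/2+\psi_y(u).
$$

Unpaired classes get zero loss and a fixed distribution. This loss has the required range and Lipschitz constants.

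Use $\mathcal F_b$ with $u_y^0=-u_y^1=b_y\mathbf e_y/2$. Give the target $y$ the distribution $\mathcal D_y^\theta$. Give its decoy the uniform distribution on all $6N_y$ points $(y,j,\sigma)$. For an arbitrary score function $g$,

$$
\mathcal R^L_y(g)+\mathcal R^L_{y'}(g)=\epsilon_y-\frac1{3N_y}\sum_{j=1}^{3N_y}\theta_{yj}\,\frac{\psi_y(g(y,j,+1))-\psi_y(g(y,j,-1))}2 .
$$

Each summand is at most $\epsilon_y/2$, with equality for $g=f_\theta$.

Draw $\theta$ uniformly and let $g$ be the learner's output. The decoy samples are independent of $\theta$. So, given the sample, a summand has mean zero whenever the target sample misses its cell. This happens for at least two thirds of the cells. Each pair therefore contributes at least $\epsilon_y/(3C)$ to the expected excess risk over $f_\theta$. The total is at least $\frac1{9C}\sum_y\epsilon_y\ge\frac{\mu_{(2)}}{9\mu_{(1)}}\Gamma$, and some $\theta$ attains at least this average. ∎

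### B.5 Proof of Prop. 2

**(a)** Let $n=\lfloor N_{\rm eff}\rfloor\ge1$ and $b\in\mathcal B$, and take $A$ from Lem. 5. Then

$$
\sum_y\mu_yb_y\le\Big(\sum_{y\in A}\frac{\mu_y^2}{N_y}\Big)^{1/2}\sqrt n\,\mathfrak c_n+\mathfrak c_n\sum_{y\notin A}\mu_y\le2\,\mathfrak c_n\sum_y\mu_y .
$$

**(b)** Here $\mathcal B=\{b\ge0:\sum_yN_yb_y^2\le K^2\}$. Bounding $\omega_y$ by $M$ outside $A$ and applying the Cauchy–Schwarz inequality on $A$ gives $\Gamma\le\Gamma'$.

If $(M/\mu_y)_y\in\mathcal B$, then $\Gamma=M\ge\Gamma'$. Otherwise, choose $\lambda\ge0$ so that $b_y=\min\{M/\mu_y,\lambda\mu_y/N_y\}$ satisfies $\sum_yN_yb_y^2=K^2$. Put $A=\{y:\mu_yb_y<M\}$ and $V=\sum_{y\in A}\mu_y^2/N_y$. Then

$$
J:=\sum_y\mu_yb_y=M|A^c|+\lambda V\le C\,\Gamma .
$$

Since $N_yb_y\le\lambda\mu_y$, we have $K^2\le\lambda J$. So $K\sqrt V\le\sqrt{\lambda VJ}\le J$. Hence $C\,\Gamma'\le M|A^c|+K\sqrt V\le2J\le2C\,\Gamma$.

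**(c)** Write $y'\preceq y$ for the order in the statement. For $b\in\mathcal B$, the Cauchy–Schwarz inequality gives

$$
\sum_{y'\preceq y}N_{y'}b_{y'}\le P_y\,\mathfrak c_{P_y}\le\sum_{y'\preceq y}N_{y'}\mathfrak c_{P_{y'}} .
$$

Summation by parts against the nonincreasing positive coefficients $\mu_y/N_y$ yields $\sum_y\mu_yb_y\le\sum_y\mu_y\mathfrak c_{P_y}$.

Conversely, put $b_y=\sqrt{1-2a}\,\mathfrak c_{P_y}$. For any $A$ and $y\in A$, we have $P_y\ge\sum_{y'\in A,\,y'\preceq y}N_{y'}$. Therefore

$$
\sum_{y\in A}N_yb_y^2\le(1-2a)K^2\int_0^{N_A}t^{-2a}\,dt=N_A\,\mathfrak c_{N_A}^2 .
$$

So $b\in\mathcal B$. Also $\mu_yb_y\le\mu_y\mathfrak c_{N_y}\le M$, so $\omega_y(b_y)=\mu_yb_y$. This gives the lower bound. ∎

### B.6 Proof of Prop. 3

Put $m_y=-\log(1-\eta_y)$. On $U_y$ the loss takes values in $[0,\alpha_ym_y]$. Its gradient is $\alpha_y\boldsymbol\beta\odot(p-\mathbf e_y)$, whose squared norm is

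$$
\alpha_y^2\Big[\beta_y^2(1-p_y)^2+\sum_{k\ne y}\beta_k^2p_k^2\Big]\le\alpha_y^2\bar\beta_y^2(1-p_y)^2\le\alpha_y^2\bar\beta_y^2\eta_y^2 .
$$

As $U_y$ is convex, $\omega_y\le\bar\omega_y$.

For the converse, let $k\ne y$ maximize $\beta_k$. Put $z=\beta_ku_k+\Delta_k-\beta_yu_y-\Delta_y$ and $\varphi(z)=\log(1+e^z)$. As the other coordinates tend to $-\infty$, the loss tends to $\alpha_y\varphi(z)$. A step of length $t$ in the $(u_y,u_k)$-plane can decrease $z$ by $\bar\beta_yt$.

Define $z_0$ by $\varphi(z_0)=m_y$. If the step starts at $z<z_0$, both endpoints lie in $U_y$ once the other coordinates are sufficiently negative. Letting $z\uparrow z_0$ gives

$$
\omega_y(t)\ge\alpha_y\big[\varphi(z_0)-\varphi(z_0-\bar\beta_yt)\big].
$$

If $\varphi(z_0-\bar\beta_yt)\le m_y/2$, the bracket is at least $m_y/2$. Otherwise $\varphi'=1-e^{-\varphi}\ge1-\sqrt{1-\eta_y}\ge\eta_y/2$ on the whole interval, and the bracket is at least $\eta_y\bar\beta_yt/2$. So $\omega_y\ge\frac12\bar\omega_y$.

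Finally, let $\mathfrak c_n=K/\sqrt n$ and $N_y\ge K^2\bar\beta_y^2$. Every $b\in\mathcal B$ has $\bar\beta_yb_y\le1$. Since $\eta_y\le m_y$, it follows that $\bar\omega_y(b_y)=\alpha_y\eta_y\bar\beta_yb_y$. Maximizing the average of these linear functions over $\sum_yN_yb_y^2\le K^2$ gives the expression in the statement. Thus $\Gamma$ lies between one half of that expression and the expression itself, and (6) completes the proof. ∎
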